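# Privacy Noise meets Ill-Conditioning: Loss Spikes in Normalized SGD on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Tang analyze private training of diffusion models through differentially private normalized SGD (DP-NSGD). They bound its limiting Wasserstein-2 error by a polynomial in the step size $\eta$ and the dimension $d$, with top term $\eta^6d^4$. We show that for $L$-smooth, $m$-strongly convex sample losses and noise level $\sigma\ge1$, the worst-case error has order $L(L/m)^{3/4}(\eta\sigma^2d)^2$. This holds when $d\gtrsim\log(2\sigma L/m)$ and $m\eta\sigma^2d$ exceeds both the normalization parameter and the gradient noise at the optimum. For the mean error the exponent is $1/2$ instead of $3/4$. The gap comes from recurrent loss spikes driven by the privacy noise. We also treat smooth convex losses with a unique common minimizer and a Polyak-Łojasiewicz average. There, in high dimension, the exponent of the worst-case error drops discontinuously as the normalization parameter grows.

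## 1 Introduction

Diffusion models [7] are often trained on confidential data, and the usual protection is to minimize the denoising loss by differentially private SGD [1, 5]. Each sample gradient is shrunk to bounded length, and Gaussian noise is added. At a constant step size, both operations leave an error that further training does not remove.

Huang and Tang [8] study this error for the normalized variant DP-NSGD [17]. They measure it by the Wasserstein-2 distance from the loss to its optimal value, which is the root mean square of the excess loss. Their limiting bound is $O(1+\eta^{1/2}d^{1/2}+\dots+\eta^6d^4)$. They give no lower bound, and the dependence on conditioning is left implicit.

This paper determines how far that bound can be improved when the privacy noise dominates. The choice of metric turns out to matter. Even when all samples share a minimizer, the noise can carry the iterate slowly along a valley until the normalized gradients drive it quickly uphill. These spikes recur forever, and they determine the worst-case Wasserstein-2 error.

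### 1.1 Our Contributions

Write $\Delta=\eta\sigma^2d$ and assume $\sigma\ge1$. Let the sample losses be $L$-smooth and $m$-strongly convex, and let their average have Polyak-Łojasiewicz (PL) constant $\mu$. Put $K=\min\{\sqrt{L/m},L/\mu\}$. For large enough $\Delta$ and $d\gtrsim\log(2\sigma K)$, we prove that the worst-case limiting $W_p$ error has order $LK^{2-1/p}\Delta^2$, for every $p\ge1$. Table 1 compares the case $p=2$ with [8].

| range of $\theta$ | $\theta\ge1$ | $\frac12\le\theta<1$ | $0<\theta<\frac12$ |
|---|---|---|---|
| bound in [8] | $O(1)$ | $O(d^{2-2\theta})$ | $O(d^{4-6\theta})$ |
| worst case | $O(1)$ | $\Theta(LK^{3/2}\sigma^4d^{2-2\theta})$ | $\Theta(LK^{3/2}\sigma^4d^{2-2\theta})$ |

Table 1: Limiting $W_2$ error for $\eta=d^{-\theta}$, as $d\to\infty$ with the other parameters fixed.

We then ask whether tuning the normalization parameter $r$ helps. Consider smooth convex losses with a unique common minimizer and a PL average. Put $\kappa=L/\mu$ and $r=L\kappa^a\Delta$. In high dimension, the worst-case $W_2$ error is $L\Delta^2\kappa^{3/2+o(1)}$ for every $a<1$, and $L\Delta^2\kappa^{a+o(1)}$ for every $a>1$. The exponent therefore falls from $3/2$ to $1$ as $a$ crosses $1$.

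All results also hold for clipping. Earlier work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 The Denoising Objective

A denoising diffusion model is trained to predict the noise that was added to a data point. As in [8], each training record gives a loss $f_i$ in the parameter $x\in\mathbb R^d$, and training minimizes $f=\frac1n\sum_{i=1}^nf_i$. Like the analysis in [8], ours uses only abstract assumptions on the $f_i$. Our examples are finite sums satisfying these assumptions, not particular score networks.

### 2.2 Differential Privacy and Algorithms

**Definition 1** (DP-NSGD). *Fix $\eta,r>0$, $\sigma\ge1$ and $x_0\in\mathbb R^d$. The iterates are*

$$x_{t+1}=x_t-\eta\big(\phi(\nabla f_{i_t}(x_t))+z_t\big),\qquad \phi(g)=\frac{g}{r+|g|},$$

*where the $i_t$ are uniform on $[n]$, the $z_t$ are $\mathcal N(0,\sigma^2I_d)$, and all are independent.*

Since $|\phi|\le1$, any finite run has the privacy guarantee of the subsampled Gaussian mechanism [1]. That guarantee weakens with the number of steps, so the limit $t\to\infty$ serves only to describe the error floor.

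Our proofs use only that the denominator of $\phi$ is continuous and lies between $\max\{r,|g|\}$ and $r+|g|$. They therefore cover clipping at level $r$ with learning rate $\eta/r$. The letters $c,C$ denote positive constants that depend only on their subscripts.

## 3 Main Result

Let $f^*=\min f$. We study

$$\mathcal E_p=\limsup_{t\to\infty}W_p(f(x_t),f^*)=\limsup_{t\to\infty}\big(\mathbb E(f(x_t)-f^*)^p\big)^{1/p},\qquad p\ge1.$$

Fix $0<m\le\mu\le L$ and $\zeta\ge0$. Worst cases are taken over all $n$ and all losses satisfying the stated assumptions.

**Assumption 2** (Smoothness). *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

This implies the expected residual condition used in [8].

**Assumption 3** (Dissipation). *Each $f_i$ is $m$-strongly convex.*

**Assumption 4** (PL condition). *$|\nabla f(x)|^2\ge2\mu(f(x)-f^*)$ for all $x$.*

The constants $L,m,\mu$ are $C_1,C_3,C_8$ in [8]. Assumption 3 implies Assumption 4 with $\mu=m$.

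**Assumption 5** (Variance at the optimum). *$f$ has a unique minimizer $x^*$, and $\frac1n\sum_i|\nabla f_i(x^*)|^2\le\zeta^2$.*

In [8] the gradient moments are assumed bounded on all of $\mathbb R^d$. No strongly convex loss has that property, so we impose the bound only at $x^*$. The case $\zeta=0$ means that all losses share a minimizer.

Recall that $\Delta=\eta\sigma^2d$, $\kappa=L/\mu$ and $K=\min\{\sqrt{L/m},\kappa\}$. The lower bound rests on the following construction.

**Lemma 6** (Main Spike Lemma). *If $K\ge C$, $r\le m\Delta$ and $d\ge C\log(2\sigma K)$, there are losses satisfying Assumptions 2–5 with $\zeta=0$ such that, from every starting point,*

$$\lim_{t\to\infty}\Pr\big[f(x_t)-f^*\ge cLK^2\Delta^2\big]\ge c/K.$$

A moment estimate shows that this example is the worst possible, up to constants.

**Theorem 7** (Main Result). *Under Assumptions 2–5, for every step size and dimension,*

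$$\mathcal E_p\le C_p\,LK^{2-1/p}\Big(\Delta+\frac{r+\zeta}{m}\Big)^2.$$

*If $r\le m\Delta$ and $d\ge C\log(2\sigma K)$, some instance with $\zeta=0$ has $\mathcal E_p\ge cLK^{2-1/p}\Delta^2$ for all $p\ge1$.*

The two bounds match when $r,\zeta\le m\Delta$. For $\mu=m$ and $p=2$ they give the factor $(L/m)^{3/4}$. The next theorem drops Assumption 3 and lets $r$ be large.

**Theorem 8** (Threshold for the normalization parameter). *Consider losses satisfying Assumptions 2, 4 and 5, with $\zeta=0$ and $\kappa\ge C$.*

1. *If $r\le L\kappa\Delta$, then $\mathcal E_p\le C_pL\kappa^{2-1/p}\Delta^2$.*
2. *If $r\le L\kappa\Delta/\log^C\kappa$ and $d\ge\log^C(\sigma\kappa)$, some instance has $\mathcal E_p\ge L\kappa^{2-1/p}\Delta^2/\log^C\kappa$.*
3. *If $r=L\kappa^a\Delta$ with $a>1$, and $d\ge\kappa^{1+a}$, then $\mathcal E_p\le C_{a,p}\,r\Delta\log\kappa$. Some instance has $\mathcal E_p\ge r\Delta/4$.*

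Part 2 needs a second mechanism. A slow oscillation among rare samples starts a cascade, in which each group of samples activates a group twice as frequent. The proofs are in Appendix B.

## 4 Conclusion

For smooth strongly convex losses and dominant privacy noise, we found the worst-case limiting error of DP-NSGD in every $W_p$. The third phase in the bound of [8] does not occur. The dependence on conditioning is worse for $W_2$ than for the mean, because of recurrent spikes.

We have not optimized the constants or the logarithmic powers, which are large. It remains to find the exact width of the transition in Theorem 8, and to learn whether such spikes arise for practical score networks.

## References

[1] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[2] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

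[3] E. M. Compagnoni, A. Stanghellini, R. Islamov, A. Lucchi, and A. Koloskova. Adaptive methods are preferable in high privacy settings: An SDE perspective. arXiv:2603.03226, 2026.

[4] R. Das, S. Kale, Z. Xu, T. Zhang, and S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. *ICML*, 2023.

[5] T. Dockhorn, T. Cao, A. Vahdat, and K. Kreis. Differentially private diffusion models. arXiv:2210.09929, 2022.

[6] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[7] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[8] Z. Huang and W. Tang. Diffusion generative models meet differential privacy: A theoretical insight. *NeurIPS Workshop MLxOR*, 2025.

[9] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57, 2004.

[10] W. Jiang, H. Bai, and Z. Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.

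[11] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[12] A. Koloskova, H. Hendrikx, and S. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

[13] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge, 2nd edition, 2009.

[14] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[15] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

[16] S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

[17] X. Yang, H. Zhang, W. Chen, and T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033, 2022.

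## A Literature Review

The closest work is [8], whose error criterion we use. Koloskova et al. [12] give tight bounds on the bias that gradient noise causes under clipping. Our examples have no gradient noise at the optimum. Das et al. [4] bound the risk of a randomly chosen iterate under interpolation. Compagnoni et al. [3] obtain expected-loss bounds, and stationary distributions for quadratics, in an SDE model with additive gradient noise.

For unclipped SGD on smooth convex losses, the last iterate attains the standard averaged rate up to logarithms [14]. The last-iterate guarantee of [10] for clipped SGD on smooth objectives takes a clipping level of at least $4LR$, where $R$ bounds the initial distance to the optimum. The threshold in Theorem 8 has the same form, with $R=\kappa\Delta$.

It is known that an average of clipped gradients need not be a gradient [16], and that non-affine aggregation can destroy monotonicity [2]. We are not aware of earlier results on the sharp cost of these effects for the stationary loss.

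Three ideas in the proofs are borrowed:

- The comparison of exponentially small escape probabilities follows [6].
- The slow rotation through successive coordinate planes is modeled on Hundal's example [9].
- The suffix-averaging argument is due to Shamir and Zhang [15].

## B Detailed Proofs

Take $x^*=0$ and $f_i(0)=0$. Write

$$x_{t+1}=x_t-\eta(b(x_t)+\nu_t),\qquad b=\frac1n\sum_i\phi(\nabla f_i).$$

Given the past, $\nu_t$ is centered, and its projection on any unit vector is sub-Gaussian with variance proxy $2\sigma^2$. Note that $\eta\le\Delta$. Assumptions 4 and 5 give $f(x)\ge\frac\mu2|x|^2$ [11].

A loss has *weight* $\omega$ if it makes up a fraction $\omega$ of the $f_i$. All weights below can be taken rational. We may rescale losses and lengths, together with $r$ and $\eta$. This preserves $m/L$, $\mu/L$, $r/(L\Delta)$ and $\mathcal E_p/(L\Delta^2)$.

### B.1 Stationary Moments

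**Lemma 9.** *Consider either of the following settings.*

- *(I) Assumptions 2–5 hold, $\bar\Delta=\Delta+(r+\zeta)/m$, and $R=K\bar\Delta$.*
- *(II) Assumptions 2, 4 and 5 hold with $\zeta=0$, $\bar\Delta=\Delta$, and $R=\max\{\kappa\Delta,\sqrt{r\Delta/\mu}\}$.*

*The chain has a unique stationary law $\pi$. Expectations and time averages of polynomially bounded functions converge to their $\pi$-means. Moreover, for $j\ge0$ and $p\ge1$,*

$$\mathbb E_\pi|x|^j\le C_jR^j,\qquad \mathbb E_\pi f^p\le C_p(LR^2)^{p-1}(r+LR)\bar\Delta,\tag{1}$$

$$\Delta/2\le\mathbb E_\pi\langle b(x),x\rangle\le\Delta.\tag{2}$$

*Proof.* We first find a function $S\ge0$ with

$$\langle b,x\rangle\ge S-3\bar\Delta,\qquad |x|\le6R(1+S/\bar\Delta),\qquad f\le3(r+L|x|)S.\tag{3}$$

In setting (I), put $e_i=\langle\nabla f_i(x)-\nabla f_i(0),x\rangle$, $c_i=r+|\nabla f_i(0)|$ and $S=\frac1{3n}\sum_i\sqrt{e_i/L}$. We have $m|x|^2\le e_i\le L|x|^2$. Co-coercivity gives $|\nabla f_i(x)-\nabla f_i(0)|^2\le Le_i$. If $m|x|\ge2c_i$, then

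$$\langle\phi(\nabla f_i(x)),x\rangle\ge\frac{e_i/2}{c_i+\sqrt{Le_i}}\ge\frac13\sqrt{e_i/L}.$$

Otherwise the left side is at least $-|x|\ge\frac13\sqrt{e_i/L}-3c_i/m$. Averaging gives the first inequality in (3). The other two follow from $3S\ge\sqrt{m/L}\,|x|$ and $3S\ge f/(L|x|)\ge|x|/(2\kappa)$.

In setting (II), put $S=f/(r+L|x|)$. Convexity gives $\langle b,x\rangle\ge S$. For $|x|\ge R$ we have $S\ge\frac{|x|}4\min\{\mu R/r,1/\kappa\}\ge|x|\Delta/(4R)$. So (3) holds again.

The $k$th moment of a step is at most $C_k(\eta\Delta)^{k/2}$. Taylor's formula therefore gives

$$\mathbb E\big[|x_{t+1}|^{j+2}\mid x_t=x\big]\le|x|^{j+2}-\eta|x|^jS+C_j\eta\bar\Delta(|x|^j+R^j).$$

Since $S$ grows at least linearly, this drift is at most a negative multiple of $1+|x|^{j+1}$ outside a compact set. The transition density is positive and continuous. The drift criterion and ergodic theorem of [13, Theorems 14.0.1 and 17.0.1] then give $\pi$, the finiteness of its moments, and the convergence claims.

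Integrating against $\pi$ yields

$$\mathbb E_\pi|x|^jS\le C_j\bar\Delta(\mathbb E_\pi|x|^j+R^j).$$

By (3), $\mathbb E_\pi|x|^{j+1}\le C_jR(\mathbb E_\pi|x|^j+R^j)$. Induction and Jensen's inequality prove the first bound in (1). The second follows from $f^p\le3(L|x|^2)^{p-1}(r+L|x|)S$. Finally, stationarity of $|x|^2$ gives $2\mathbb E_\pi\langle b,x\rangle=\Delta+\eta\mathbb E|\phi|^2$, which proves (2). □

### B.2 Proof of Lemma 6

We fix absolute constants $A,\epsilon_0,\epsilon_1,q,\gamma_0$ in this order. The first is large, and each of the others is small in terms of those before it. Let $\gamma\le\gamma_0$.

Use coordinates $y=(u,v)\in\mathbb R^2$ and $w\in\mathbb R^{d'}$, where $d/2\le d'\le d-2$. Any remaining coordinates are used only in B.4. Put

$$\rho=|w|/\gamma,\qquad \ell=u+2v,\qquad I=[0,\tfrac32]\times\{0\}.$$

Let $h(w,a)$ be twice the squared distance from $(w,a)$ to the cone $\{|w|\le a\}$. It is convex and $4$-smooth, and it equals $(|w|-a)_+^2$ when $a\ge-|w|$. With $Q=\frac{q\gamma^2}2(|y|^2+|w|^2)$, define

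$$\begin{aligned}
F_0&=\tfrac12|w|^2+\tfrac12h(w,\gamma u/2)+\tfrac{A\gamma^2}2\operatorname{dist}(y,I)^2+Q,\\
F_1&=\tfrac12h(w,\gamma\ell)+\tfrac{\gamma^2}2(u-v)_+^2+Q,\\
F_2&=\tfrac12|w|^2+\tfrac12(v-\tfrac15)_+^2+Q.
\end{aligned}$$

These losses are $5$-smooth, $q\gamma^2$-strongly convex in $(y,w)$, and minimized at $0$.

Their roles are as follows. The noise holds $\rho$ near $1$, and $F_0$ then increases $u$ slowly. While $\ell<\rho$, the gradient of $F_1$ points almost entirely along $w$. Once $\ell>\rho$, that component nearly disappears, and normalization magnifies the weak second term. This drives $v$ upward, against $F_2$.

For later use we include a slowdown factor $\omega\le1$, and let each step last time $\omega\eta$. With an absolute constant $R_0$, define

$$B=\{\operatorname{dist}(y,I)\le0.01,\ \rho\le R_0\},\qquad B_0=B\cap\{u\le\tfrac12\}.$$

An *attempt* starts whenever the chain is in $B$ and no attempt is running. It *succeeds* once the chain has spent time $0.04$ in $\{v\ge\frac14\}$ and then visited $B_0$. It ends on success or after time $12/\gamma$, and the next attempt may start at that same instant.

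**Lemma 10.** *Suppose that:*

- *setting (II) holds;*
- *$F_0$ has weight in $[(1-2q)\omega,\omega]$, $F_1$ has weight $q\omega$, and $F_2$ has weight $q\omega/10$;*
- *all other losses that depend on $(y,w)$ have total weight at most $q\gamma\omega$;*
- *$r\le q\gamma^2$, $\eta\sigma^2d'=2\gamma\omega$, and $d\ge C_*\log(\sigma/(\gamma\omega))$ for a large absolute constant $C_*$.*

*Then almost surely, in the long run, attempts occur at rate at least $\gamma/25$. At least a third of them succeed and contain a ramp. On a ramp, $|\rho-1|\le0.01$, and $u$ stays within $0.001$ of a function that rises from $0.51$ to $0.94$ at speeds in $[\gamma/8,\gamma/3]$.*

*Proof.* Within this proof, implied constants do not depend on $A,\epsilon_0,\epsilon_1,q,\gamma_0$.

**Localization.** Every loss contributes nonnegatively to $\langle b,x\rangle$, and $F_0$ contributes at least $\frac\omega2F_0/(r+\sqrt{10F_0})$. By (2), $\mathbb E_\pi\sqrt{F_0}\le C\gamma$. Also $\sqrt{2F_0}\ge\gamma\max\{\rho,\sqrt A\operatorname{dist}(y,I)\}$. Markov's inequality gives $\pi(B)\ge\frac12$ when $R_0$ and $A$ are large.

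**Noise.** Let $\epsilon\in\{\epsilon_0,\epsilon_1\}$ and $\xi=\epsilon^2$. Let $\mathcal N_\epsilon$ be the event that the following hold until the attempt ends:

1. Over every interval, the $y$-component of $\sum\eta\nu_t$ has norm at most $\xi$.
2. Over every interval, of duration $s$ say, $\big|\sum2\eta\gamma^{-2}\langle w_t,\nu_t\rangle\mathbf 1_{\rho_t\le2R_0}\big|\le\xi(1+s/\gamma)$.
3. At every step, $|w_{t+1}-w_t|^2$ lies within a factor $1\pm\xi$ of $2\gamma\omega\eta$.

The sums in items 1 and 2 have variance proxies $O(1/d)$ and $O(s/(\gamma d))$. Item 3 is concentration of a Gaussian norm. An attempt has $M=O(\sigma^2d/(\gamma\omega)^2)$ steps. So, given its starting point,

$$\Pr[\mathcal N_\epsilon^c]\le CM^2e^{-c\epsilon^4d}.\tag{4}$$

On $\mathcal N_\epsilon$, each linear statistic of $y$ used below follows its accumulated drift up to $O(\xi)$. In particular, it cannot cross a band much wider than $\xi$ in which the drift opposes the crossing. To see this, sum from its last entry into the band. We call such a band a *barrier*.

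By items 2 and 3, $\rho^2$ moves, up to $O(\xi)$, with velocity

$$\frac2\gamma\Big(1-\frac{\langle w,b\rangle}{\gamma\omega}+O(\xi)\Big).$$

The inner fraction is always at most $\rho(1+O(q))$. It equals $\rho(1+O(q))$ when $\rho\ge1$ and $|y|\le4$, since the $w$-component then dominates $\nabla F_0$. Hence $\rho$ comes within $\epsilon/2$ of $1$ in time $O(\gamma/\epsilon)$. It then stays within $\epsilon$ of $1$ while $|y|\le4$. During this initial period, $y$ moves by less than $0.005$.

**Velocity.** The rest of the attempt takes place in the region where $|\rho-1|\le\epsilon$, $|y|\le4$ and $u,\ell\ge-\frac12$, as the bounds in each phase will show. There the drift of $y$ per unit time is $V=V_0+V_1+V_2$, with

$$\begin{aligned}
V_0&=\frac\gamma{D}\Big[\tfrac12(\rho-\tfrac u2)_+(1,0)-A(y-\Pi_Iy)\Big]+O(Aq\gamma),\\
V_1&=-\lambda\big[(u-v)_+(1,-1)+qy\big],\qquad V_2=-\lambda'(0,1).
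\end{aligned}$$

Here $\Pi_I$ is the projection onto $I$, $D=\rho+(\rho-u/2)_+\in[0.99,2.3]$, and $\lambda,\lambda'\ge0$. The error in $V_0$ includes the first term of $F_1$, the term $Q$ in $F_0$ and $F_2$, and the other losses. Differentiating the losses gives four facts.

- $|V_0|\le q^2$. Its first term has length at most $0.3\gamma$, and at least $0.15\gamma$ if $u\le1.1$.
- If $\ell\le1-2\epsilon$, then $|\nabla F_1|\ge\gamma\epsilon$, so $\lambda\le q\gamma/\epsilon$.
- If $\ell\ge1+\epsilon$ and $u-v\ge0.05$, then $V_1=\frac q{\sqrt2}(-1,1)+O(q^2)$.
- $\lambda'\le q/10$. It vanishes for $v\le0.2$ and is at least $q/20$ for $v\ge0.3$.

We follow the path on $\mathcal N_\epsilon$ through four phases, skipping any whose goal is already met.

**Phase 1: until $\ell\ge1-2\epsilon$.** The drift of $v$ is $-\gamma Av/D+O(Aq\gamma/\epsilon)$, so barriers keep $|v|\le0.02$. The drift of $u$ is at least $\gamma/8$, and it is at most $\gamma/3$ when $u\ge0$. The phase therefore ends within time $9/\gamma$, with $u\ge0.95$.

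If the attempt started in $B_0$, this phase contains a ramp and lasts at least $1/\gamma$. While $|v|\ge1/(400A)$, it halves in time $O(1/(A\gamma))$. As $A$ is large, the phase then ends with $|v|\le1/(100A)$.

**Phase 2: until $\ell\ge1+2\epsilon$.** We treat two cases:

- (a) The attempt started in $B_0$.
- (b) It started anywhere in $B$, and we add an artificial velocity $A\gamma(1,0)$ to $V$ during this phase.

While $y$ stays within $\sqrt\epsilon$ of its position at the start of the phase, we have $0.9\le u\le1.1$, $|v|\le0.03$ and $V_2=0$. The term $V_1$ raises $\ell$ at rate at least $|V_1|/2$. The term $V_0$ contributes at least $\gamma(0.14-2.1A|v|)$ to that rate.

In case (a), $|v|\le1/(50A)$, so the drift of $\ell$ is at least $\max\{\gamma,|V|\}/11$. In case (b) it is at least $\max\{A\gamma,|V|\}/11$. In both cases $y$ moves only $O(\epsilon)$, which is less than $\sqrt\epsilon$, before the phase ends. The duration is $O(\epsilon/\gamma)$ in case (a) and $O(\epsilon/(A\gamma))$ in case (b).

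**Phase 3: until $u\le0.4$.** Initially $2u+v\le3.1$. If $1+\epsilon\le\ell\le1.1$ and $u>0.4$, then $u-v>0.05$. The drift of $\ell$ is then at least $q/\sqrt2-q/5-O(q^2)>0$. This barrier keeps $\ell\ge1+\epsilon$.

Consequently, either $u-v\ge0.05$ or $v\ge0.3$. Neither $V_1$ nor $V_2$ increases $2u+v$, and one of them decreases it at rate at least $q/20$. The phase ends in time $O(1/q)$, with $2u+v\le3.2$ throughout. At its end, $0.39\le u\le0.4$ and $v\ge0.3$.

**Phase 4: until $v\le0.005$.** Since $|V|\le1$, we have $v\ge\frac14$ for time at least $0.04$. The drift of $u$ is positive for $u\le0$ and at most $\gamma/2$ for $u\ge0$. So $-O(\xi)\le u\le0.46$ for time $0.1/\gamma$. Meanwhile $u+v$ starts below $3$ and has drift at most $\gamma(1-A/500)$. For large $A$ the phase ends within that time, in $B_0$.

The phases take total time less than $12/\gamma$. So the attempt succeeds in both cases.

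**Frequency of success.** Take $\epsilon=\epsilon_1$ in case (b), and stop the artificial velocity at the time limit found in Phase 2. By (4), the modified chain succeeds with probability at least $\frac12$.

The modification shifts $z_t$ by $\omega A\gamma$ for $O(\epsilon_1/(A\gamma\omega\eta))$ steps. Its relative entropy with respect to the true chain is therefore $O(A\epsilon_1d)$. For any event $E$ and laws $P,P'$,

$$P'(E)\log\frac1{P(E)}\le\mathrm{KL}(P'\|P)+\log2.$$

Thus every attempt of the true chain succeeds with probability at least $p_0=\frac14e^{-CA\epsilon_1d}$.

Now take $\epsilon=\epsilon_0$ in case (a). Since $\epsilon_1\ll\epsilon_0^4/A$ and $C_*$ is large, the bound (4) is at most $p_0$. So an attempt from $B_0$ succeeds and contains a ramp with probability at least $1-p_0$.

Let $X_k$ indicate that attempt $k$ starts in $B_0$. Given the past at its start, $X_{k+1}$ has mean at least $p_0+(1-2p_0)X_k$. The strong law for bounded martingale differences gives $\liminf\frac1k\sum_{i\le k}X_i\ge\frac12$. Hence a fraction at least $(1-p_0)/2>\frac13$ of the attempts succeed and contain a ramp. Attempts cover all visits to $B$, and $\pi(B)\ge\frac12$, so their rate is at least $\gamma/25$. □

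To prove Lemma 6, take $\omega=1$, $d'=d-2$ and $\gamma\in[20/(qK),40/(qK)]$. Add the loss $\frac12|x|^2$ with weight $q\gamma$, and give $F_0$ all the remaining weight.

Rescale so that $L=5$ and $\eta\sigma^2d'=2\gamma$. Then $m\le5/K^2\le q\gamma^2$ and $\mu\le5/K\le q\gamma$, so Assumptions 2–5 hold. Also $r\le m\Delta\le q\gamma^2$. Lemma 10 and the ergodic theorem give $\pi(v\ge\frac14)\ge c\gamma$. On that event $f\ge c$, because of $F_2$. Since $LK^2\Delta^2\asymp1$, the lemma follows. □

### B.3 Proof of Theorem 7

The upper bound is (1) in setting (I), where $r\le LR$. For $K\ge C$, Lemma 6 gives

$$\mathcal E_p\ge cLK^2\Delta^2(c/K)^{1/p}.$$

For smaller $K$, take every $f_i=\frac L2|x|^2$. By (2), $\mathbb E_\pi|x|\ge\Delta/2$, so $\mathcal E_p\ge L\Delta^2/8$. □

### B.4 Proof of Theorem 8

**Part 1** is (1) in setting (II), with $R=\kappa\Delta$.

**Part 2.** We use the losses of Lemma 10 with $\gamma=\gamma_0$ and a small $\omega$, and attach a cascade to them. Put

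$$N=\lceil\log_2(1/\omega)\rceil,\qquad J=N^2,\qquad W=2N,\qquad \delta=N^{-6},$$

and assume $r\le\delta^{17}$. Add $N+2$ coordinates, written as $\delta^4(Y,s)$ with $Y\in\mathbb R^{N+1}$ and $s\in\mathbb R$. Let $e_0,\dots,e_N$ be the standard basis for $Y$.

*The path.* Let $\alpha=\pi/(2N)$ and $\vartheta=\cos2\alpha$. For $0\le j<N$ and $0\le i\le N$, set

$$U_{jN+i}=\cos(i\alpha)e_j+\sin(i\alpha)e_{j+1},\qquad P_k=\vartheta^kU_k.$$

For $1\le k\le J$, let $a_k$ be the unit vector along $P_{k-1}-P_k$, and let $\ell_k(Y)=\langle a_k,Y-P_k\rangle$. Since $\vartheta^J\ge c$, both $|P_{k-1}-P_k|$ and $\langle a_k,P_k\rangle$ are positive and of order $1/N$. In particular $\ell_k(0)<0$. We claim that

$$\ell_k(P_i)\le-\beta:=-cN^{-3}\quad\text{if } i>k \text{ or } i\le k-W.\tag{5}$$

If $i\le k-W$, then $P_i\perp a_k$, and the claim follows. If $i>k$, project $U_i$ onto the plane of $U_{k-1},U_k$. The projection has length at most $1$ and lies at an angle $\varphi\in[0,\pi/2]$ ahead of $U_k$. Since $\cos(\varphi+\alpha)-\vartheta\cos\varphi\le\cos\alpha-\vartheta$, we get $\langle a_k,U_i\rangle\le\langle a_k,U_k\rangle$. Hence $\ell_k(P_i)\le-(1-\vartheta)\langle a_k,P_k\rangle$, which proves (5). Taking $i=k+1$ shows that $\langle a_k,a_{k+1}\rangle>0$.

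*The losses.* Put $\psi(t)=\frac12t_+^2$ and $\ell_0=0.8\rho-u$. Define the *gate* $\Gamma(\ell)=\psi(s+\delta^7(\ell-3\delta))$, and

$$\begin{aligned}
H_0&=\delta^{16}\Big[\tfrac12\operatorname{dist}(Y,[0,e_0])^2+\delta^2\psi(8u-Y_0)\Big]+\Gamma(u-0.65),\\
H_k&=\delta^{16}\psi(\ell_k)+\sum_{i=(k-W)_+}^{k-1}\Gamma(\ell_i),\qquad1\le k\le J.
\end{aligned}$$

For smoothness at $w=0$, interpret $\Gamma(\ell_0)$ as $\frac12h\big(0.8\delta^7w/\gamma,\ \delta^7(u+3\delta)-s\big)$. The two expressions agree wherever we use the formula.

Give $H_k$ the weight

$$q_k=\min\{2^{\lfloor k/N\rfloor}\omega,\ 1/10\}/J,\qquad 0\le k\le J.$$

Add the *anchor* $\frac12s^2+\frac12(|Y|-2)_+^2$ with weight $\frac12$, and $\frac12|x|^2$ with weight $\delta^7q_0$. All remaining losses are zero.

Every loss is convex, $N^C$-smooth and minimized at $0$. The average is $\omega N^{-C}$-strongly convex. The new losses that depend on $(y,w)$ have total weight $O(\omega/N)$, so Lemma 10 applies.

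*Good ramps.* From now on let each step last time $\eta/\delta^4$. The velocity of $(Y,s)$ is then the corresponding part of $-b$. Ramps last $\Theta(T_0)$ and occur at rate at least $c/T_0$, where $T_0=1/(\delta^4\omega)$.

We discard two kinds of ramps.

- Those in whose attempt the accumulated noise in $(Y,s)$ exceeds $\delta^9$. If $d\ge N^C$, the sub-Gaussian maximal inequality bounds the conditional probability of this by $1/N$ per attempt.
- Those on which $|x|>N\mathbb E_\pi|x|$ whenever $0.52\le u\le0.55$. By Markov's inequality and the ergodic theorem, they have rate $O(1/(NT_0))$.

The remaining ramps still have rate at least $c/T_0$. Fix one. After subtracting the accumulated noise, $(Y,s)$ moves with the drift evaluated at a point within $O(\delta^9)$. This is smaller than every spatial margin below.

By (1), $\mathbb E_\pi|x|\le N^C$. The anchor pulls toward $\{s=0,|Y|\le2\}$ at speed at least $\frac14$ whenever the distance to that set exceeds $\delta^8/2$. The other nonzero losses have total weight below $\frac15$. Since $N^C\ll T_0$, we have $|s|\le\delta^8$ and $|Y|\le3$ from the time $u$ reaches $0.56$.

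From then on, a gate vanishes if $\ell\le2\delta$. If $\ell\ge5\delta$, it contributes at least $\delta^8$ to the derivative in $s$. So for $k\ge1$, the loss $H_k$ gives $Y$ the velocity $q_k(-\lambda_ka_k+O(\delta^7))$, where $\lambda_k\ge0$ and:

- $\lambda_k=0$ if $\ell_k\le0$;
- $\lambda_k\le\delta^7$ if one of its gates has $\ell_i\ge5\delta$;
- $\lambda_k\ge\frac12$ if $\ell_k\ge\delta$ and all its gates vanish.

*Reaching $P_0=e_0$.* Let $\Pi Y=(1-\tau)e_0$ be the projection of $Y$ onto $[0,e_0]$, and put $E=Y-\Pi Y$. For $0.55\le u\le0.71$, the $Y$-gradient of the bracket in $H_0$ is $E-c'\delta^2e_0$, with $c'\in[1,9]$. Its inner product with $Y-e_0$ is at least

$$|E|^2-9\delta^2|E|+\delta^2\tau.$$

This is at least $\delta^3/5$ if $|Y-e_0|\ge\delta/2$. In that range, $H_0$ therefore decreases $|Y-e_0|^2$. It does so at rate at least $cq_0\delta^3$ while $u\le0.65$.

During this period $\ell_0\ge5\delta$, which suppresses $H_1,\dots,H_W$. A term involving $\ell_i$ with $i\ge W$ acts only when $\ell_i>0$, and it pushes $Y$ along $-a_i$. By (5), this decreases the distance to $e_0$. The anchor does not increase that distance either.

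All other terms have total speed $O(\delta^7Jq_0)$, and move $Y$ by $O(\delta^3)$ over the whole ramp. Since $q_0\delta^3T_0=N^4$, we conclude that $|Y-P_0|\le\delta$ at the time $t_0$ when $u$ reaches $0.7$. Afterwards the gate of $H_0$ limits its effect on $Y$ to speed $O(\delta^7q_0)$.

*The cascade.* Let $t_j$ be the first time after $t_{j-1}$ at which $\ell_j\le5\delta$. We show by induction that

$$|Y(t_j)-P_j|\le20(j+1)\delta.$$

Consider times in $[t_{j-1},t_j]$, for as long as $Y$ is within $\beta/2$ of the segment $[P_{j-1},P_j]$. By (5), $\ell_k<0$ for $1\le k\le j-2$ and for $k\ge j+W$. Losses with $j<k\le j+W$ are suppressed by the gate on $\ell_j$. Losses with $k\ge j+2W$ have zero gradient. Therefore

$$\dot Y=-q_{j-1}\lambda_{j-1}a_{j-1}-q_j\lambda_ja_j+O(\delta^7Jq_j),\tag{6}$$

where the first term is absent for $j=1$.

For $j>W+1$, neither $H_{j-1}$ nor $H_j$ involves $\ell_0$. The first term of (6) brings $\ell_{j-1}$ down to $\delta$, and the second does not raise it. Then $\lambda_j\ge\frac12$, so $t_j-t_{j-1}=O(1/q_j)$. For $j\le W+1$, the same argument applies once $u$ has reached $0.82$, because then $\ell_0\le0$. The extra wait is $O(T_0)$, and here $q_j\le4q_0$. In either case, the error term of (6) moves $Y$ by $O(\delta^3)$.

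The first term of (6) acts only while $\ell_{j-1}>0$, so it moves $Y$ by at most $6\delta$. Hence

$$Y=P_{j-1}-\tau a_j+E,\qquad \tau\ge0,\quad |E|\le(20j+7)\delta.$$

Since $\ell_j(Y)>0$, the distance from $Y$ to the segment is at most $2|E|=O(N^{-4})$. This is below $\beta/2$, so (6) remains valid up to $t_j$. At that time $|Y-P_j|\le|E|+5\delta$, which completes the induction. The cascade finishes within time $O(J/q_0)\ll T_0$ after $u$ reaches $0.82$, and so before the ramp ends.

*The spike.* The last stage lasts at least $c/N$, has $\ell_J\ge5\delta$, and has weight $q_J=1/(10J)$. Thus $f\ge N^{-C}$ throughout it, and

$$\pi(f\ge N^{-C})\ge\frac c{NT_0}\ge\omega N^{-C}.$$

In the present units, $L=N^C$, $\Delta\asymp\omega$, and the condition number is at most $N^C/\omega$. Choose $\omega\asymp\log^{C'}\kappa/\kappa$ with $C'$ large. The condition number is then at most $\kappa$. The hypotheses of Part 2 give $r\le\delta^{17}$ and the required bounds on $d$. Finally,

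$$\frac{\mathcal E_p}{L\Delta^2}\ge N^{-C}\omega^{1/p-2}\ge\frac{\kappa^{2-1/p}}{\log^C\kappa}.$$

**Part 3.** For $f_i=\frac L2|x|^2$ we have $\langle b,x\rangle\le2f/r$. So (2) gives $\mathcal E_p\ge r\Delta/4$.

For the upper bound, assume $p\ge2$ and let constants depend on $a$ and $p$. Run the stationary chain over all integer times, and write $\|\cdot\|_p$ for the $L^p$ norm. Here $R=\kappa^{(1+a)/2}\Delta$. Put $\epsilon=1/\log\kappa$. Each $f_i$ is convex and nonnegative, and each denominator lies in $[r,r+L|x|]$. Hence for all $x,x'$,

$$r\langle b(x),x-x'\rangle\ge(1-\epsilon)f(x)-f(x')-f(x)\mathbf 1_{L|x|>\epsilon r}.\tag{7}$$

Since $LR/r=\kappa^{-(a-1)/2}$, a sufficiently high moment in (1) bounds the last term by $Cr\Delta$ in $L^p$.

Let $A_k=\frac1k\sum_{t=-k}^{-1}f(x_t)$, and let $x'$ be $0$ or $x_{-k}$. Expand $|x_{t+1}-x'|^2$, sum over $-k\le t<0$, and apply (7). This gives

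$$(1-\epsilon)A_k\le f(x')+\frac{r|x_{-k}-x'|^2}{2\eta k}+Z_k.\tag{8}$$

The remainder $Z_k$ collects the last term of (7), the squared steps, and the martingale $-\frac rk\sum_t\langle\nu_t,x_t-x'\rangle$. Burkholder's inequality gives

$$\|Z_k\|_p\le Cr\Delta+Cr\sigma R/\sqrt k.$$

This is at most $Cr\Delta$ for $k\ge k_0=\lceil\sigma^2d\rceil$, because $d\ge\kappa^{1+a}$.

Take $x'=0$ and $k=k_1=\lceil\sigma^2d\kappa^{1+a}\rceil$ in (8). Then $\|A_{k_1}\|_p\le Cr\Delta$. Next take $x'=x_{-k}$ and use $(k-1)A_{k-1}=kA_k-f(x_{-k})$. For $k>k_0$ we obtain

$$\|A_{k-1}\|_p\le\Big(1+\frac\epsilon{k-1}\Big)\|A_k\|_p+\frac{Cr\Delta}{k-1}.$$

Iterating from $k_1$ down to $k_0$ gives $\|A_{k_0}\|_p\le Cr\Delta\log\kappa$.

Finally, smoothness gives $f(x_0)\le2f(x_t)+L|x_0-x_t|^2$. For $-k_0\le t<0$, the last term has $L^p$ norm at most $CL\Delta^2\le Cr\Delta$. Averaging over these $t$ yields $\mathcal E_p\le Cr\Delta\log\kappa$. □
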